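# Tangent Inclusions and the Maximum Principle for Lipschitz Differential Inclusions

Claude

*Autonomous unpublished manuscript*

*We consider a differential inclusion whose right-hand side is bounded, measurable in time and Lipschitz in the state. Along a subsequence of scales and up to closure, the bounded first variations of any trajectory are exactly the solutions of another Lipschitz inclusion. No differentiability, convexity or surjectivity is assumed. This tangent inclusion gives a maximum principle for Lipschitz costs and endpoint sets with a Boltyanskii tent. Under a uniform differentiability hypothesis, the endpoint variations are computed, up to closure, by averaging tangent cones over closed loops. In general the tangent cones do not determine them.*

## Introduction

Let $S\subset W^{1,1}(0,1;\mathbb R^n)$ be the set of solutions of

$$\dot x(t)\in F(t,x(t)).\tag{0.1}$$

The basic example is a control system with feedback, where $F(t,x)=f(t,x,U(x))$. We assume throughout:

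**(A)** $F$ has nonempty compact values contained in a fixed ball, is measurable in $t$, and is $k$-Lipschitz in $x$ for the Hausdorff metric.

Fix $z\in S$. Only the values of $F$ near $z$ will matter. Write $\gamma x=(x(0),x(1))$. To decide whether $z$ can be a local solution, for the uniform norm, of

$$\text{minimize }\{g(\gamma x):x\in S,\ \gamma x\in C\},\tag{0.2}$$

one wants to know the first variations of $z$. These are the limits of bounded quotients $(x_i-z)/h_i$, with $x_i\in S$ and $h_i\to0+$.

Frankowska [12] approached this question by differentiating $F$. The solutions of the variational inclusion

$$(\xi(t),\dot\xi(t))\in\text{intermediate tangent cone to graph}\,F(t,\cdot)\text{ at }(z(t),\dot z(t))\tag{0.3}$$

are variations. She dualized a convex part of this cone, the asymptotic cone, under a surjectivity hypothesis. The method was developed in [3], [13], [17], [19]. A recent contribution is [5], which gives an inner estimate of the Clarke tangent cone to $S$. A second approach leads to the Euler–Lagrange inclusion with limiting normals [9], [16], [20]. It applies to all Lipschitz maps, but it does not describe the variations.

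Inclusion (0.3) misses variations for two reasons. First, $F$ may look different at different scales. For $F(x)=\{x\sin\log|x|\}$ and $z=0$, the cone in (0.3) is $\{0\}$. Yet the variations solve $\dot\xi=\xi\sin(\alpha+\log|\xi|)$, with $\alpha$ depending on $(h_i)$. Second, a trajectory within distance $h$ of $z$ can oscillate rapidly, and this can move its endpoint by an amount of order $h$.

We show that there is nevertheless always a differential inclusion that describes all the variations.

1. Under (A) alone, every sequence of scales has a subsequence for which the variations and the solutions of an inclusion
$$\dot\xi(t)\in G(t,\xi(t))\tag{0.4}$$
have the same closure. The map $G$ is $k$-Lipschitz and has closed convex values (Theorem 2.1).
2. Suppose $g$ is Lipschitz and $C$ has a Boltyanskii tent. Then a local solution of (0.2) satisfies the adjoint inclusion and the maximum condition of each such $G$, without any surjectivity hypothesis (Theorem 2.3).
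3. Under a uniform differentiability hypothesis (D), which allows nonsmooth dynamics, no subsequence is needed for the endpoints. Up to closure, they are obtained by averaging tangent cones over closed loops (Theorem 4.1).
4. Two maps satisfying (A) can have the same intermediate and contingent cones at every point above $z$, and yet different variations. For one of them, Theorem 2.3 excludes a trajectory that satisfies the Euler–Lagrange and Weierstrass conditions (Example 5.1).

To our knowledge no exact description of this kind was available for general Lipschitz inclusions. Limits of inclusions with uniformly bounded right-hand sides are classical [18]. Here the rescaled velocities are of order $1/h$, the quotients converge only weakly, and the directions of fast motion depend only measurably on time.

Several ideas are borrowed. We recover an integrand from local minimum problems, as in the theory of $\Gamma$-convergence [6], [11]. Averaging over fast motions comes from singular perturbation theory [2]. For control-affine systems, small loops produce Lie brackets and Goh's condition [15]; see [1] for a nonsmooth version. Continuous families of trajectories were used to study extremality in [19].

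Section 1 constructs $G$. Section 2 states the two main theorems and reduces the maximum principle to an approximation lemma. Section 3 proves this lemma and the linearization theorem. Section 4 treats loops, and Section 5 contains two examples.

## 1. Tangent inclusions along a trajectory

We write $B$ for the closed unit ball and $K^-$ for the negative polar of a cone $K$. Standard facts on measurable selections [3, Chapter 8] are used freely. For $h>0$ put

$$F_h(t,\xi)=\frac{\operatorname{co}F(t,z(t)+h\xi)-\dot z(t)}{h},\qquad d_h(t,\xi,w)=\operatorname{dist}(w,F_h(t,\xi)).$$

Let $V(t)=F_1(t,0)$, and let $K(t)$ be the closed convex cone generated by $V(t)$. The function $d_h$ is convex in $w$, and

$$d_h(t,0,0)=0,\qquad |d_h(t,\xi,w)-d_h(t,\xi',w')|\le k|\xi-\xi'|+|w-w'|.\tag{1.1}$$

Moreover $d_h(t,0,w)$ decreases to $\operatorname{dist}(w,K(t))$ as $h\downarrow0$.

Let $\mathbf h=(h_i)$ be a sequence of positive numbers tending to zero.

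**(1.2) Definition.** A pair $(\xi,e)\in L^\infty\times\mathbb R^{2n}$ is a *variation* for $\mathbf h$ if, along some subsequence, there are $x_i\in S$ such that the quotients $\xi_i=(x_i-z)/h_i$ are uniformly bounded, $\xi_i\to\xi$ weakly\* in $L^\infty$, and $\gamma\xi_i\to e$. We denote by $\mathcal V(\mathbf h)$ the closure of the set of variations in $L^1\times\mathbb R^{2n}$.

The endpoints are recorded separately because $\xi$ need not be continuous.

Let $I\subset[0,1]$ be a closed dyadic interval. A *corrector* on $I$ is a uniformly bounded sequence $\eta_i\in W^{1,1}(I;\mathbb R^n)$, vanishing at both ends of $I$ and converging weakly\* to some $\eta$. For $\delta\in\{1,\frac12,\frac13,\dots\}$, its *cost* at $(\xi,w)\in\mathbb R^{2n}$ is

$$\limsup_{i\to\infty}\int_I\Big[d_{h_i}(t,\xi+\eta_i,w+\dot\eta_i)+\delta|\eta_i|+|\eta|\Big]dt .$$

Let $m_\delta(I,\xi,w)$ be the infimum of these costs. We call $\mathbf h$ *regular* if none of the numbers $m_\delta(I,\xi,w)$ changes when $\mathbf h$ is replaced by a subsequence. For a regular sequence, $m_\delta$ can thus be estimated using correctors defined only along a subsequence.

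**(1.3) Proposition.** *Every sequence $\mathbf h$ has a regular subsequence.*

**Proof.** For a dyadic $I$ and an integer $R$, let $Z_i(I,R)$ be the set of all points

$$\Big(\xi,\ w,\ \eta,\ \int_I d_{h_i}(t,\xi+\eta,w+\dot\eta)\,dt,\ \int_I|\eta|\,dt\Big),$$

where $\eta\in W^{1,1}(I)$ vanishes at both ends and $|\eta|\le R$. With the weak\* topology on the third factor, these sets lie in a separable metrizable space. Any sequence of subsets of such a space has a subsequence whose upper and lower limits coincide [3, Theorem 1.1.7]. A diagonal argument achieves this for all $I$ and $R$.

A corrector of finite cost along a further subsequence gives a point of the upper limit. This point belongs to the lower limit. By (1.1), it yields a corrector for the whole diagonal sequence with no greater cost. ∎

Let $\mathbf h$ be regular. The function $m_\delta(I,\cdot,\cdot)/|I|$ vanishes at the origin and has the Lipschitz bounds (1.1). Juxtaposing correctors on the two halves $I',I''$ of $I$ gives

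$$m_\delta(I,\xi,w)\le m_\delta(I',\xi,w)+m_\delta(I'',\xi,w).$$

Let $I_j(t)$ be the dyadic interval of length $2^{-j}$ containing $t$. Then $2^jm_\delta(I_j(\cdot),\xi,w)$ is a bounded submartingale. Hence the limit

$$\ell_\delta(t,\xi,w)=\lim_{j\to\infty}2^jm_\delta(I_j(t),\xi,w)$$

exists for almost every $t$, first for rational and then for all $(\xi,w)$. It satisfies (1.1), and

$$m_\delta(I,\xi,w)\le\int_I\ell_\delta(t,\xi,w)\,dt .\tag{1.4}$$

As $\delta\downarrow0$, $\ell_\delta$ decreases to a function $\ell$ which again satisfies (1.1).

**(1.5) Definition.** The *tangent inclusion* associated with the regular sequence $\mathbf h$ is (0.4), where

$$G(t,\xi)=\{w:\ell(t,\xi,w)=0\}.$$

Every subsequence of $\mathbf h$ is regular and gives the same $G$.

**(1.6) Proposition.** *The map $G$ is measurable in $t$. For almost every $t$, $G(t,\cdot)$ is $k$-Lipschitz with nonempty closed convex values, $0\in G(t,0)$, and $G(t,\xi)+K(t)\subset G(t,\xi)$ for all $\xi$.*

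**Proof.** Measurability and closedness hold because $\ell$ is a Carathéodory function. Clearly $0\in G(t,0)$.

*Convexity.* Let $w=(w'+w'')/2$. Juxtapose correctors for $(\xi,w')$ on $I'$ and for $(\xi,w'')$ on $I''$. Add the function that vanishes at the ends of $I$ and has derivative $w'-w$ on $I'$ and $w''-w$ on $I''$. By (1.4),

$$m_\delta(I,\xi,w)\le\int_{I'}\ell_\delta(s,\xi,w')\,ds+\int_{I''}\ell_\delta(s,\xi,w'')\,ds+O(|I|^2).$$

Thus $\ell_\delta(t,\xi,\cdot)$ is convex at every common Lebesgue point $t$ of the functions $\ell_\delta(\cdot,\xi,w)$. The same follows for $\ell$.

*Lipschitz continuity.* Let $w\in G(t,\xi)$, $\xi'\in\mathbb R^n$ and $\varepsilon>0$. Put $a=k|\xi-\xi'|+\varepsilon$. For some $\delta$ and all small dyadic $I\ni t$, there is a corrector $(\eta_i)$ of cost less than $\varepsilon|I|$ at $(\xi,w)$.

Let $w+\dot\eta_i+u_i$ be the projection of $w+\dot\eta_i$ onto $F_{h_i}(\cdot,\xi'+\eta_i)$. For large $i$ we have $\int_I|u_i|\le a|I|$. Along a subsequence, the means $\bar u_i$ converge to some $u_I\in aB$. The primitive $\sigma_i$ of $u_i-\bar u_i$ vanishes at both ends of $I$ and satisfies $|\sigma_i|\le2a|I|$. Using $\eta_i+\sigma_i$ along a further subsequence, we get

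$$m_\delta(I,\xi',w+u_I)\le\varepsilon|I|+2a(k+2)|I|^2.$$

Letting $I$ shrink to $t$ gives $u\in aB$ with $\ell(t,\xi',w+u)\le\varepsilon$. Letting $\varepsilon\to0$ gives a point of $G(t,\xi')$ within $k|\xi-\xi'|$ of $w$. In particular, all values are nonempty.

*The cone $K(t)$.* The zero corrector gives $\ell(t,0,w)\le\operatorname{dist}(w,K(t))$ for almost every $t$. So $K(t)$ lies in $G(t,0)$, and hence in its recession cone. Closed convex sets at finite Hausdorff distance have the same recession cone, which proves the last assertion. ∎

## 2. The differential inclusion problem

**(2.1) Theorem.** *Assume (A). Let $\mathbf h$ be regular and let $G$ define its tangent inclusion. Then*

$$\mathcal V(\mathbf h)=\operatorname{cl}\{(\xi,\gamma\xi):\xi\in W^{1,1},\ \dot\xi(t)\in G(t,\xi(t))\text{ a.e.}\},$$

*where the closure is taken in $L^1\times\mathbb R^{2n}$.*

The proof is in Section 3. It follows that the tangent inclusions contain all the first order information about the endpoints.

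**(2.2) Corollary.** *Assume (A), and let $g$ be Lipschitz and directionally differentiable at $\gamma z$. The following are equivalent:*

*(i) $g(\gamma x)\ge g(\gamma z)-o(\|x-z\|_\infty)$ for $x\in S$;*

*(ii) $g'(\gamma z;\gamma\xi)\ge0$ for every solution $\xi$ of every tangent inclusion.*

**Proof.** If (i) holds, then $g'(\gamma z;e)\ge0$ for every variation $(\xi,e)$, and Theorem 2.1 gives (ii). If (i) fails along $x_i\to z$, take a regular subsequence of $h_i=\|x_i-z\|_\infty$. It has a variation with $g'(\gamma z;e)<0$, so (ii) fails by Theorem 2.1. ∎

We turn to problem (0.2). A Lipschitz integral cost can be included by adding a state variable. For Lipschitz $g$ put

$$g^+(e)=\limsup_{h\to0+}\frac{g(\gamma z+he)-g(\gamma z)}h .$$

The asymptotic gradient of [12] is

$$\partial_ag(\gamma z)=\Big\{b:\langle b,u\rangle\le\sup_v\big(g^+(u+v)-g^+(v)\big)\text{ for all }u\Big\}.$$

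Since $g^+$ is positively homogeneous, this compact set contains the Clarke gradient of $g^+$ at every point.

A closed convex cone $Q$ is a *tent* to $C$ at $\gamma z$ if there is a continuous map $\chi$, from a neighbourhood of $0$ in $Q$ into $C$, with $\chi(e)=\gamma z+e+o(|e|)$. Tangent cones to closed convex sets and to $C^1$ manifolds with corners are tents. We write $N$ for the limiting normal cone.

**(2.3) Theorem.** *Assume (A). Let $z$ be a local solution of (0.2) for the uniform norm, where $g$ is Lipschitz and $Q$ is a tent to $C$ at $\gamma z$. Let $G$ define a tangent inclusion. Take $A=G$ or, more generally, any map $A(t,\xi)\subset G(t,\xi)$ with nonempty closed convex values which is measurable in $t$, $k'$-Lipschitz in $\xi$, and satisfies $0\in A(t,0)$.*

*Then there are $\lambda\ge0$ and a Lipschitz arc $p$, not both zero, such that for almost every $t$*

$$\dot p(t)\in\operatorname{co}\{r:(r,p(t))\in N_{\operatorname{graph}A(t,\cdot)}(0,0)\},\tag{2.4}$$

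$$\langle p(t),w\rangle\le0\quad\text{for all }w\in A(t,0),\tag{2.5}$$

*and*

$$(p(0),-p(1))\in\lambda\,\partial_ag(\gamma z)+Q^-.\tag{2.6}$$

**Remark.** For $A=G$, condition (2.5) contains the Weierstrass condition, because $K(t)\subset G(t,0)$. By Theorem 4.1(a), one may also take for $A$ the asymptotic differential of [12], whenever it is measurable, everywhere defined and uniformly Lipschitz. Then (2.4) is the adjoint inclusion of [12] for $q=-p$. We do not claim the theorem for arbitrary closed sets $C$ with limiting normals in (2.6).

**Proof.** Suppose that no such $(\lambda,p)$ exists. For $\beta>0$ and $y\in\mathbb R^{2n}$, define $\Psi_y\ge0$ on the Hilbert space $W^{1,2}$ by

$$\Psi_y(\xi)^2=\int_0^1\operatorname{dist}^2(\dot\xi,A(t,\xi))\,dt+\operatorname{dist}^2(\gamma\xi-y,Q)+\big(g^+(\gamma\xi)+\beta\big)_+^2 .$$

*Step 1.* We claim that there is $a>0$, independent of $y$ and $\beta$, such that every element of the Clarke gradient $\partial\Psi_y(\xi)$ has norm greater than $a$ whenever $\|\xi\|<a$ and $\Psi_y(\xi)>0$.

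Fix $t$ and put $L(\xi,v)=\frac12\operatorname{dist}^2(v,A(t,\xi))$. Let $\pi$ be the projection of $v$ onto $A(t,\xi)$; it is continuous in $(\xi,v)$. For every $(\xi',\pi')$ in the graph of $A(t,\cdot)$ we have $L(\xi',\pi'+v-\pi)\le L(\xi,v)$. So where $L$ is differentiable, its gradient has the form $(r,v-\pi)$ and is a Fréchet normal to the graph at $(\xi,\pi)$. Consequently every $(r,s)\in\partial L(\xi,v)$ satisfies

$$s=v-\pi,\qquad r\in\operatorname{co}\{r':(r',s)\in N_{\operatorname{graph}A(t,\cdot)}(\xi,\pi)\}\subset k'|s|B.\tag{2.7}$$

If the claim fails, there are $\xi_j\to0$, parameters $y_j,\beta_j$, and gradients $\zeta_j\to0$. By the chain rule and Clarke's theorem on integral functionals [8, Theorem 2.7.5],

$$\zeta_j(\phi)=\int_0^1\big(\langle r_j,\phi\rangle+\langle s_j,\dot\phi\rangle\big)dt+\langle\nu_j+\lambda_jb_j,\gamma\phi\rangle .$$

Here $\Psi_{y_j}(\xi_j)\,(r_j,s_j)$ satisfies (2.7) at $(\xi_j,\dot\xi_j)$ almost everywhere. Also $\nu_j\in Q^-$, $\lambda_j\ge0$, $b_j\in\partial_ag(\gamma z)$, and

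$$\|s_j\|_2^2+|\nu_j|^2+\lambda_j^2=1.$$

Write $\nu_j+\lambda_jb_j=(c_j^0,c_j^1)$ and $p_j(t)=c_j^0+\int_0^tr_j$. Integration by parts gives

$$\zeta_j(\phi)=\int_0^1\langle s_j-p_j,\dot\phi\rangle\,dt+\langle p_j(1)+c_j^1,\phi(1)\rangle .$$

Hence $s_j-p_j\to0$ in $L^2$ and $p_j(1)+c_j^1\to0$. Along a subsequence, $p_j\to p$ uniformly, $r_j\to\dot p$ weakly in $L^2$, and $(\nu_j,\lambda_j,b_j)\to(\nu,\lambda,b)$. We may also assume that $(\xi_j,\dot\xi_j,s_j)\to(0,0,p)$ almost everywhere. The corresponding projections $\pi_j$ then tend to $0$ almost everywhere.

This gives (2.6). The convex hull in (2.7) is compact and upper semicontinuous in $(\xi,\pi,s)$, so Mazur's lemma gives (2.4). Since $s_j$ is normal to the convex set $A(t,\xi_j)$ at $\pi_j$, we obtain (2.5). Finally $\|p\|_2^2+|\nu|^2+\lambda^2=1$, and $(\lambda,p)=0$ would force $\nu=0$. So $(\lambda,p)\ne0$, contrary to our supposition. The claim follows.

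*Step 2.* Fix $\beta=a^2/4$ and let $\varepsilon>0$. We construct a continuous map $y\mapsto\xi_y\in W^{1,2}$ on $\beta B$ with $\Psi_y(\xi_y)<\varepsilon$. We use a pseudo-gradient flow, as in [7].

At each $(y,\xi)$ with $\|\xi\|<a$ and $\Psi_y(\xi)>0$, Step 1 gives a unit vector $u$ whose Clarke derivative satisfies $\Psi_y^\circ(\xi;u)<-a$. This inequality persists near $(y,\xi)$, because $y$ enters $\Psi_y^2$ only through a $C^1$ term. A locally Lipschitz partition of unity gives a locally Lipschitz field $X(y,\xi)$ with $\|X\|\le1$ and $\Psi_y^\circ(\xi;X)<-a$.

Let $\vartheta:\mathbb R_+\to[0,1]$ be Lipschitz, zero near $0$ and equal to $1$ on $[\varepsilon/2,\infty)$. Follow the field $\vartheta(\Psi_y)X$ from $\xi=0$ for time $a/2$, and call the final point $\xi_y$. The path stays in $\{\|\xi\|<a\}$ and depends continuously on $y$. Along it $\Psi_y$ does not increase, and it decreases at rate at least $a$ while $\Psi_y\ge\varepsilon/2$. Since $\Psi_y(0)<2\beta=a^2/2$, we get $\Psi_y(\xi_y)<\varepsilon$.

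*Step 3.* As $A\subset G$, we have $\int\operatorname{dist}(\dot\xi_y,G(t,\xi_y))\,dt<\varepsilon$. For large $i$, Lemma 3.1 below gives continuous families $x_{i,y}\in S$ with

$$\|x_{i,y}-z\|_\infty=O(h_i),\qquad|\gamma x_{i,y}-\gamma z-h_i\gamma\xi_y|\le C_0\varepsilon h_i,$$

where $C_0$ does not depend on $\varepsilon$. Let $e_y$ be the projection of $\gamma\xi_y-y$ onto $Q$, and put

$$\Theta(y)=\frac{\gamma x_{i,y}-\chi(h_ie_y)}{h_i}.$$

Uniformly in $y$, as $i\to\infty$,

$$|\Theta(y)-y|\le(C_0+1)\varepsilon+o(1),\qquad\frac{g(\gamma x_{i,y})-g(\gamma z)}{h_i}\le-\beta+(1+C_0\operatorname{Lip}g)\varepsilon+o(1).$$

Choose $\varepsilon$ small and then $i$ large. By Brouwer's theorem, $\Theta$ vanishes at some $y\in\beta B$. The trajectory $x_{i,y}$ is then admissible, arbitrarily close to $z$, and of smaller cost. This is a contradiction. ∎

## 3. The linearization problem

In this section $\mathbf h$ is regular. We use two known results.

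*Filippov's theorem* [3, Theorem 10.4.1]. Let $H$ have nonempty closed values, be measurable in $t$ and $k$-Lipschitz in $x$. Then each arc $u$ is within uniform distance $e^k\int\operatorname{dist}(\dot u,H(t,u))\,dt$ of a solution of $\dot x\in H(t,x)$.

*The continuous Filippov–Ważewski theorem* ([10] combined with [14]). Assume (A). Let $y\mapsto u_y\in W^{1,1}$ be continuous on a compact metric space, with $\int\operatorname{dist}(\dot u_y,\operatorname{co}F(t,u_y))\,dt<\alpha$ for all $y$. Then there is a continuous map $y\mapsto x_y\in S$ with $\|x_y-u_y\|_\infty\le2e^k\alpha$.

The two inclusions in Theorem 2.1 follow from Lemma 3.1, applied to a single arc, and from Lemma 3.5.

**(3.1) Lemma.** *There is $C_0=C_0(n,k)$ with the following property. Let $\Lambda$ be a closed ball or a point in $\mathbb R^{2n}$. Let $y\mapsto\xi_y\in W^{1,1}$ be continuous on $\Lambda$, with*

$$\int_0^1\operatorname{dist}(\dot\xi_y,G(t,\xi_y))\,dt<\varepsilon\quad\text{for all }y.$$

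*Then for large $i$ there are continuous maps $y\mapsto x_{i,y}\in S$ such that the quotients $\xi_{i,y}=(x_{i,y}-z)/h_i$ are bounded uniformly in $i$ and $y$, and $|\gamma\xi_{i,y}-\gamma\xi_y|\le C_0\varepsilon$. If $\Lambda$ is a point, every weak\* cluster point of $(\xi_{i,y})$ is within $C_0\varepsilon$ of $\xi_y$ in $L^1$.*

**Proof.** First consider one arc $\xi$. Since $\ell(t,\xi,w)\le\operatorname{dist}(w,G(t,\xi))$, we have $\int\ell_\delta(t,\xi,\dot\xi)\,dt<\varepsilon$ for small $\delta$. Fix such a $\delta$.

On each dyadic $I$ of length $2^{-j}$, let $(\xi_I,w_I)$ be the mean of $(\xi,\dot\xi)$. Choose a corrector on $I$ whose cost at this point is at most $m_\delta(I,\xi_I,w_I)+2^{-j}|I|$. Juxtapose these correctors to obtain $(\eta_i)$ on $[0,1]$, with weak\* limit $\eta$. The step functions $(\xi_I,w_I)$ converge in $L^1$ to $(\xi,\dot\xi)$. By (1.1) and (1.4), for all large $j$,

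$$\limsup_i\int_0^1\big[d_{h_i}(t,\xi+\eta_i,\dot\xi+\dot\eta_i)+|\eta|\big]dt<\varepsilon .\tag{3.2}$$

The term $\delta|\eta_i|$ in the cost also gives, on each $I$,

$$\limsup_i\int_I|\eta_i|\,dt\le\delta^{-1}\int_I(1+k|\xi|+|\dot\xi|)\,dt.\tag{3.3}$$

If $\Lambda$ is a point, apply the Filippov–Ważewski theorem to $z+h_i(\xi+\eta_i)$. The conclusions follow from (3.2).

In general, cover $\Lambda$ by finitely many relatively open sets $O_\nu$, with each point in at most $2n+1$ of them. Take them so small that

$$\int_0^1\big(k|\xi_y-\xi_{y'}|+|\dot\xi_y-\dot\xi_{y'}|\big)dt<\varepsilon\qquad(y,y'\in O_\nu).$$

For one point of each $O_\nu$, construct $(\eta_i^\nu)$ as above, with common $\delta$ and $j$. Let $(\phi_\nu)$ be a subordinate partition of unity. Divide $[0,1]$ into consecutive intervals $J_\nu(y)$ of lengths $\phi_\nu(y)$. On each dyadic $I$ of length $2^{-j}$, put

$$\eta_{i,y}=\sum_\nu\theta_\nu\eta_i^\nu,\qquad\theta_\nu=\frac{|I\cap J_\nu(y)|}{|I|}.$$

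This arc vanishes at all nodes and depends continuously on $y$ in $W^{1,1}$. On all but at most $2n$ of the intervals $I$, it equals a single $\eta_i^\nu$. On the remaining ones, convexity and (1.1) give

$$d_{h_i}(t,\xi_y+\eta_{i,y},\dot\xi_y+\dot\eta_{i,y})\le\sum_\nu\theta_\nu\big[d_{h_i}(t,\xi_y+\eta_i^\nu,\dot\xi_y+\dot\eta_i^\nu)+2k|\eta_i^\nu|\big].$$

For large $i$, the integral of the left side over $[0,1]$ is therefore at most

$$2(2n+1)\varepsilon+4nk\max_{\nu,I}\int_I|\eta_i^\nu|\,dt.$$

By (3.3), the last term is less than $\varepsilon$ if $j$, and then $i$, is large. It remains to apply the continuous Filippov–Ważewski theorem to $z+h_i(\xi_y+\eta_{i,y})$. ∎

For the converse we need a duality lemma. Let $\mathcal P(I)$ be the set of Lipschitz arcs $p$ on $I$ with $p(t)\in K(t)^-$ almost everywhere. Put $\mathcal P=\mathcal P([0,1])$.

**(3.4) Lemma.** *Let $I=[a,b]$, $\zeta_0\in L^1(I)$ and $c_a,c_b\in\mathbb R^n$. Let $\Gamma$ be a measurable map with closed convex values which has an integrable selection and satisfies $\Gamma+K\subset\Gamma$. Put*

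$$D=\inf\Big\{\int_I\big(|\zeta-\zeta_0|+\operatorname{dist}(\dot\zeta,\Gamma)\big)dt:\ \zeta\in W^{1,1}(I),\ \zeta(a)=c_a,\ \zeta(b)=c_b\Big\}.$$

*Then there is $p\in\mathcal P(I)$ with $|p|\le1$ and $|\dot p|\le1$ such that, for every integrable selection $w$ of $\Gamma$,*

$$D+\int_I\langle p,w\rangle\,dt\le\langle p(b),c_b\rangle-\langle p(a),c_a\rangle-\int_I\langle\dot p,\zeta_0\rangle\,dt.$$

**Proof.** The number $D$ is the distance in $L^1\times L^1$ from the origin to the convex set of pairs $(\zeta-\zeta_0,\dot\zeta-w)$. By the Hahn–Banach theorem, there are measurable $r,p$ with values in $B$ such that

$$\int_I\big(\langle r,\zeta-\zeta_0\rangle+\langle p,\dot\zeta-w\rangle\big)dt\ge D$$

for all these pairs. Adding to $\zeta$ arbitrary arcs that vanish at $a$ and $b$ shows that $\dot p=r$. Adding to $w$ arbitrary integrable selections of $K$ shows that $p\in\mathcal P(I)$. Now integrate by parts. ∎

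**(3.5) Lemma.** *Every variation $(\xi,e)$ is a limit in $L^1\times\mathbb R^{2n}$ of pairs $(\zeta,\gamma\zeta)$, where $\zeta$ solves (0.4).*

**Proof.** After passing to a subsequence, we have arcs with

$$\dot\xi_i\in F_{h_i}(t,\xi_i),\qquad|\xi_i|\le R,\qquad\xi_i\to\xi\text{ weakly*},\qquad\gamma\xi_i\to e.$$

The derivatives $\dot\xi_i$ need not be bounded in $L^1$. We shall nevertheless assign a velocity to $\xi$ at almost every time, by testing against $\mathcal P$.

*Step 1: limit measures.* Let $p\in\mathcal P$. Since $\dot\xi_i\in K(t)+kRB$, we have $\langle p,\dot\xi_i\rangle\le kR|p|$. Integration by parts shows that $\int\phi\langle p,\dot\xi_i\rangle\,dt$ converges for every Lipschitz function $\phi$. So the measures $\langle p,\dot\xi_i\rangle\,dt$ are bounded, and converge weakly to a measure $\mu_p\le kR|p|\,dt$.

Let $f_p$ be the density of the absolutely continuous part of $\mu_p$. The singular part is nonpositive, so

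$$\lim_i\int_0^1\langle p,\dot\xi_i\rangle\,dt\le\int_0^1f_p\,dt.\tag{3.6}$$

For a closed interval $I$, a continuous function $\phi$ on $I$ and $\alpha\in\mathbb R$, we also have

$$\limsup_i\Big|\int_I\phi\,\big(\langle p,\dot\xi_i\rangle-\alpha\big)dt\Big|\le\|\phi\|_\infty\,|\mu_p-\alpha\,dt|(I).\tag{3.7}$$

Indeed, because of the common upper bound, the mass that accumulates at an end of $I$ cannot exceed the mass of $|\mu_p|$ at that point.

*Step 2: the velocity.* Choose $p^1,p^2,\dots$ dense in $\mathcal P$ for the uniform norm, and let $Y(t)=\operatorname{span}\{p^\nu(t):\nu\ge1\}$. If $p\in\mathcal P(I)$ and $t$ is interior to $I$, multiplication by a cutoff shows that $p(t)\in Y(t)$.

Almost every $t_0$ has the following properties:

- it is a Lebesgue point of $\xi$, and the limits defining $\ell_\delta(t_0,\cdot,\cdot)$ exist;
- it is a density point of $\{t:\dim Y(t)=\dim Y(t_0)\}$;
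- for each $\nu$, $|\mu_{p^\nu}-f_{p^\nu}(t_0)\,dt|(I)=o(|I|)$ as dyadic intervals $I$ shrink to $t_0$.

Fix such a $t_0$. Relabel so that $p^1(t_0),\dots,p^m(t_0)$ form a basis of $Y(t_0)$. Choose $w_0$ with $\langle p^\nu(t_0),w_0\rangle=f_{p^\nu}(t_0)$ for $\nu\le m$. We claim that

$$\limsup_i\Big|\int_I\langle p,\dot\xi_i-w_0\rangle\,dt\Big|=o(|I|),\tag{3.8}$$

uniformly over $p\in\mathcal P(I)$ with $|p|\le1$ and $|\dot p|\le1$.

For small $I$, decompose

$$p(t)=\sum_{\nu\le m}c_\nu(t)p^\nu(t)+q(t),\qquad q(t)\perp p^1(t),\dots,p^m(t).$$

The functions $c_\nu$ and $q$ are bounded and Lipschitz, with constants independent of $p$ and $I$. By (3.7), each term $c_\nu p^\nu$ contributes $o(|I|)$ to (3.8).

The remainder $q$ vanishes at every interior point of $I$ where $\dim Y(t)=m$. These points fill all of $I$ except a set of measure $o(|I|)$. Thus $\int_I|\dot q|=o(|I|)$ and $\sup_I|q|=o(|I|)$. Integrating by parts and using $|\xi_i|\le R$, we see that $q$ also contributes $o(|I|)$. This proves (3.8).

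*Step 3: the velocity belongs to $G$.* Put $\xi_0=\xi(t_0)$, and fix a small dyadic $I=[a,b]$ containing $t_0$. Pass to a subsequence along which $\xi_i(a)$ and $\xi_i(b)$ converge. Apply Lemma 3.4 with

$$\Gamma=K-w_0,\quad\zeta_0=\xi_0-\xi,\quad c_a=\xi_0-\lim\xi_i(a),\quad c_b=\xi_0-\lim\xi_i(b).$$

Taking $w=-w_0$ gives $D\le\lim_i\int_I\langle p,w_0-\dot\xi_i\rangle\,dt$. This is $o(|I|)$ by (3.8). So there is an arc $\zeta$ with these boundary values such that, for $\kappa=\dot\zeta+w_0$,

$$\int_I\big(|\zeta+\xi-\xi_0|+\operatorname{dist}(\kappa,K)\big)dt=o(|I|).$$

Since $t_0$ is a Lebesgue point of $\xi$, we also have $\int_I|\zeta|=o(|I|)$.

Put $s_i=\sqrt{h_i}$ and

$$\eta_i=(1-s_i)\xi_i+\zeta-\xi_0+\alpha_i,$$

where $\alpha_i$ is the affine function that makes $\eta_i$ vanish at $a$ and $b$. Then $\alpha_i\to0$ in $C^1$, and $(\eta_i)$ is a corrector with limit $\xi+\zeta-\xi_0$. By convexity,

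$$d_{h_i}\big(t,\xi_i,(1-s_i)\dot\xi_i+\kappa\big)\le s_i\,d_{h_i}(t,\xi_i,\kappa/s_i)\le s_ikR+d_{h_i/s_i}(t,0,\kappa).$$

The right side converges in $L^1$ to $\operatorname{dist}(\kappa,K)$. Hence the cost of $(\eta_i)$ at $(\xi_0,w_0)$ is at most

$$\int_I\big[\operatorname{dist}(\kappa,K)+k|\zeta|+\delta(2R+|\zeta|)+|\xi+\zeta-\xi_0|\big]dt=2R\delta|I|+o(|I|).$$

Therefore $\ell_\delta(t_0,\xi_0,w_0)\le2R\delta$ for every $\delta$. This means that $w_0\in G(t_0,\xi(t_0))$.

*Step 4: conclusion.* Let $p\in\mathcal P$. Comparing (3.7) with (3.8), applied to a multiple of $p$, gives $f_p(t_0)=\langle p(t_0),w_0\rangle$ for almost every $t_0$. By Step 3,

$$f_p(t)\le\sup\{\langle p(t),w\rangle:w\in G(t,\xi(t))\}\quad\text{a.e.}$$

Put $\Gamma(t)=G(t,\xi(t))$. Interchanging supremum and integral and using (3.6), we get

$$\lim_i\int_0^1\langle p,\dot\xi_i\rangle\,dt\le\sup_w\int_0^1\langle p,w\rangle\,dt,$$

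where $w$ runs over the integrable selections of $\Gamma$.

Now apply Lemma 3.4 on $[0,1]$ with this $\Gamma$, with $\zeta_0=\xi$, and with boundary values $e$. The right side of its inequality equals $\lim_i\int\langle p,\dot\xi_i\rangle\,dt$. Hence $D=0$.

Since $G$ is Lipschitz, there are arcs $\zeta$ with $\gamma\zeta=e$ for which $\|\zeta-\xi\|_1$ and $\int\operatorname{dist}(\dot\zeta,G(t,\zeta))\,dt$ are arbitrarily small. Filippov's theorem turns them into the required solutions. ∎

Theorems 2.1 and 2.3 are now proved.

## 4. Computation by closed loops

For $v\in V(t)$ put

$$\rho(t,\xi,v,w)=\limsup_{h\to0+}d_h(t,\xi,w+v/h),\qquad dF(t,v)(\xi)=\{w:\rho(t,\xi,v,w)=0\}.$$

The graph of $dF(t,v)$ is the intermediate tangent cone to the graph of $\operatorname{co}F(t,\cdot)$ at $(z(t),\dot z(t)+v)$. The function $\rho$ is convex in $(v,w)$, has the Lipschitz bounds (1.1) in $(\xi,w)$, and is at most $k|\xi|+|w|$.

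A *loop at time $t$* is a pair $(\eta,\omega)$ of maps with a common period, $\eta$ Lipschitz and $\omega$ bounded measurable, such that

$$\dot\eta(s)\in V(t),\qquad\omega(s)\in dF(t,\dot\eta(s))(\eta(s))\quad\text{for a.e. }s.$$

Denoting mean values by bars, define

$$M(t,\xi)=\operatorname{cl}\big(K(t)+\{\bar\omega:(\eta,\omega)\text{ is a loop at time }t,\ \bar\eta=\xi\}\big).$$

Constant loops show that $dF(t,0)\subset M(t,\cdot)$.

The map $M$ is measurable in $t$. To see this, modify the data on a null set so that they are Borel, and code a loop by its period, its initial point, and the rescaled pair $(\dot\eta,\omega)\in L^1\times L^1$. The pairs consisting of a time and a loop at that time form a Borel set, and the measurable projection theorem applies.

Let $E(t)=\operatorname{span}(V(t)\cap-V(t))$, and let $P(t)$ be the orthogonal projector onto $E(t)$. Then $E(t)\subset K(t)$, and $\Phi(t)=V(t)\cap E(t)$ is the smallest face of $V(t)$ containing $0$. There is a measurable $r(t)>0$ with $E(t)\cap r(t)B\subset\Phi(t)$. A probability measure on $V(t)$ with barycentre $0$ is carried by $\Phi(t)$. In particular, the velocities of a loop lie in $\Phi(t)$ almost everywhere.

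Our differentiability hypothesis is the following.

**(D)** There is $c\ge0$ such that, for almost every $t$, the conditions $h_i\to0+$, $\xi_i\to\xi$, $y_i\in F_{h_i}(t,\xi_i)$ and $h_iy_i\to v\in\Phi(t)$ imply

$$\operatorname{dist}\big(y_i,K(t)+W(t,\xi,v)\big)\to0,\qquad\text{where }W(t,\xi,v)=dF(t,v)(\xi)\cap c|\xi|B.$$

**Remark.** Let $F(t,x)=f(t,x,U)$, with $U$ compact and $f$ continuous in $u$ and $k$-Lipschitz in $x$. Suppose that $f(t,\cdot,u)$ has one-sided directional derivatives at $z(t)$, uniformly in $u$. Then (D) holds. Indeed, write $y_i$ as a convex combination of $n+1$ rescaled values of $f$. The terms of order $1/h_i$ lie in $K(t)$, and every cluster point of the remainder lies in $W(t,\xi,v)$, with $c=k$.

The same argument covers feedback systems with $C^1$ data and uniformly bounded sets $U(x)=\{u:b(x,u)\le0\}$, provided the $u$-gradients of the active constraints are independent. The implicit function theorem reduces them, locally in $u$, to a fixed control set.

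**(4.1) Theorem.** *Assume (A).*

*(a) Every tangent inclusion satisfies $M(t,\xi)\subset G(t,\xi)$ for almost every $t$ and all $\xi$.*

*(b) If (D) also holds, then for every sequence $\mathbf h$,*

$$\operatorname{cl}\{e:(\xi,e)\in\mathcal V(\mathbf h)\}=\operatorname{cl}\{\gamma\xi:\xi\in W^{1,1},\ \dot\xi(t)\in M(t,\xi(t))\text{ a.e.}\}.$$

The difficulty in (a) is that a fast loop may resonate with the oscillations of $E(t)$ and drift away. We cancel this drift by choosing the phases of successive loops. The tool is a theorem of Bárány and Grinberg [4]: *if $\Delta_1,\Delta_2,\dots\subset\epsilon B\subset\mathbb R^n$ and $0\in\operatorname{co}\Delta_j$ for every $j$, one can choose a point in each $\Delta_j$ so that all partial sums have norm at most $2n\epsilon$.*

**Proof of (a).** For $v\in\Phi(t)$, the functions $d_h(t,\xi,w+v/h)$ are convex in $v$ and bounded by $k|\xi|+|w|$. So for $\theta<1$ they are equi-Lipschitz when $v\in\theta\Phi(t)$ and $(\xi,w)$ is bounded. On such sets, for each $t$, we therefore have uniformly

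$$d_h(t,\xi,w+v/h)\le\rho(t,\xi,v,w)+o(1).\tag{4.2}$$

Let $\pi_t$ be the projection onto $\Phi(t)$. For each rational $\theta\in(0,1)$, the function $(\xi,v,w)\mapsto\rho(t,\xi,\theta\pi_tv,w)$ is continuous, and defines a measurable map of $t$ into $C(\mathbb R^{3n})$. Let $t_0$ be a point of approximate continuity of all these maps and of $P,\Phi,r$, outside the null sets of Section 1.

Let $(\eta,\omega)$ be a loop at $t_0$ with mean $(\xi,w)$. By Proposition 1.6, it suffices to prove that $\ell(t_0,\xi,w)=0$.

*Step 1: cutting off the loop.* Fix $\varepsilon>0$ and rationals $\theta_1<\theta_2<\theta_3<1$ close to $1$. Let $T$ be a large multiple of the period. Let $\psi:[0,T]\to[0,1]$ have small slope, vanish at $0$ and $T$, and equal $1$ outside a small proportion of $[0,T]$. For each phase $\tau$ put

$$\alpha^\tau(s)=\theta_1\psi(s)\big(\eta(s+\tau)-\xi\big),\qquad\beta^\tau(s)=\omega(s+\tau)-w.$$

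The function $\eta-\xi$ takes values in $E(t_0)$. By the convexity and the bounds of $\rho$, the choices can be made so that, for every $\tau$,

$$\dot\alpha^\tau\in\theta_2\Phi(t_0),\qquad\Big|\frac1T\int_0^T\alpha^\tau ds\Big|<\varepsilon,\qquad\frac1T\int_0^T\rho(t_0,\xi+\alpha^\tau,\dot\alpha^\tau,w+\beta^\tau)\,ds<\varepsilon.\tag{4.3}$$

Note that $\int_0^T\beta^\tau ds=0$, and that $\dot\alpha^\tau(s)$ has mean zero with respect to $\tau$.

By the choice of $t_0$, there is a measurable set $\Omega$ of density one at $t_0$ on which

$$|P(t)-P(t_0)|<\varepsilon,\qquad P(t)\,\theta_2\Phi(t_0)\subset\theta_3\Phi(t),\qquad\rho(t,\xi',P(t)v,w')\le\rho(t_0,\xi',v,w')+\varepsilon.$$

The last inequality is required for $v\in\theta_2\Phi(t_0)$ and for $(\xi',w')$ in a ball containing all values of $(\xi+\alpha^\tau,w+\beta^\tau)$.

*Step 2: choosing the phases.* Put $\Pi=1_\Omega P$, and fix a dyadic $I\ni t_0$. Cut $I$ into blocks of length $Th_i$ and a remainder. Let $\bar\Pi_i$ be the blockwise mean of $\Pi$; it converges to $\Pi$ in $L^1$. Call a block *good* if the mean of $|\Pi-\bar\Pi_i|$ on it is at most $\epsilon_i$. We can choose $\epsilon_i\to0$ so that the total length of the good blocks tends to $|I|$.

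Start $\eta_i$ from $0$. On a good block $[a,a+Th_i]$ put

$$\dot\eta_i(t)=h_i^{-1}\Pi(t)\dot\alpha^\tau(s)+\beta^\tau(s),\qquad s=(t-a)/h_i,$$

and put $\dot\eta_i=0$ elsewhere. The increment of $\eta_i$ over a good block is

$$h_i^{-1}\int(\Pi-\bar\Pi_i)\dot\alpha^\tau dt=O(\epsilon_i),$$

and it has mean zero in $\tau$. By [4], we can choose a phase for each good block so that all partial sums of the increments are $O(\epsilon_i)$.

Then, uniformly, $\eta_i=\bar\Pi_i\alpha^\tau+o(1)$ on good blocks and $\eta_i=o(1)$ elsewhere. After subtracting an affine function that tends to zero and passing to a subsequence, $(\eta_i)$ is a corrector.

*Step 3: the cost.* Let $C_1$ denote constants that depend only on $k$ and the original loop. The integral of $|\eta_i-\alpha^\tau|$ over the good blocks is at most $C_1(\varepsilon|I|+|I\setminus\Omega|)+o(1)$. By (4.3), a bound of the same form holds for the $L^1$ norm of the weak\* limit of $\eta_i$.

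On the part of $\Omega$ covered by good blocks, estimate $d_{h_i}(t,\xi+\eta_i,w+\dot\eta_i)$ by (1.1), (4.2) and the definition of $\Omega$. Integrate, using (4.3) and dominated convergence. On the rest of $I$, this function is at most $C_1$. We obtain

$$m_\delta(I,\xi,w)\le C_1\big((\varepsilon+\delta)|I|+|I\setminus\Omega|\big).$$

Let $I$ shrink to $t_0$, and then let $\varepsilon,\delta\to0$. This gives $\ell(t_0,\xi,w)=0$. ∎

**Proof of (b).** The inclusion $\supset$ follows from (a) and Theorem 2.1, applied to a regular subsequence. We prove the other inclusion.

*Step 1: approximate loops.* Let $v\in\Phi(t)$ and $w\in dF(t,v)(\xi')$. The point $w+v/h$ is within $k|\xi-\xi'|+o(1)$ of $F_h(t,\xi)$. Since $-v/h\in K(t)$, hypothesis (D) gives

$$\operatorname{dist}\big(w,K(t)+W(t,\xi,v)\big)\le k|\xi-\xi'|.$$

Now let $\eta$ be a closed curve with $\dot\eta\in\Phi(t)$. Let $\eta',\omega$ be bounded measurable maps with $\omega\in dF(t,\dot\eta)(\eta')$. Measurable selection and averaging give

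$$\operatorname{dist}(\bar\omega,M(t,\bar\eta))\le k\,\overline{|\eta-\eta'|}.\tag{4.4}$$

Applied to translates of loops, this shows that $M(t,\cdot)$ is $k$-Lipschitz. Also $0\in M(t,0)$.

*Step 2: splitting the velocity.* Let $\dot\xi_i\in F_{h_i}(t,\xi_i)$, with $|\xi_i|\le R$ and $\gamma\xi_i\to e$. The functions $v_i=h_i\dot\xi_i$ are bounded, tend weakly to $0$, and satisfy $\operatorname{dist}(v_i,V)\to0$. Any Young measure they generate is carried by $V(t)$ and has barycentre $0$, so it is carried by $\Phi(t)$. Along a subsequence, $\operatorname{dist}(v_i,\Phi)\to0$ almost everywhere.

Put

$$\Sigma(t)=\{(\xi,v,w):|\xi|\le R,\ v\in\Phi(t),\ w\in W(t,\xi,v)\}.$$

By (D), compactness and dominated convergence, there are measurable $w_i$ with $|w_i|\le cR$ and

$$\int_0^1\Big[\operatorname{dist}(\dot\xi_i-w_i,K)+\operatorname{dist}\big((\xi_i,v_i,w_i),\Sigma\big)\Big]dt\to0.\tag{4.5}$$

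*Step 3: averaging.* Fix $T$. Let $\bar\xi_i,\bar w_i$ be the means over consecutive blocks of length $Th_i$. The block means of the integrand in (4.5) tend to $0$ in $L^1$, and hence almost everywhere along a subsequence. Take a point $t_0$ where this holds and where $\operatorname{cl}\Sigma$ is approximately continuous.

Rescale the block containing $t_0$ to $[0,T]$, so that $v_i$ becomes the derivative of $\xi_i$. There is a measurable map $(\eta',v,\omega)$ into $\Sigma(t_0)$ at $L^1$ distance $o(1)$ from $(\xi_i,v_i,w_i)$. Let $\eta$ be the primitive of $v$ with the same initial value as $\xi_i$. It is uniformly $o(1)$-close to $\xi_i$ and stays in a translate of $E(t_0)$. Thus

$$\operatorname{dist}\big(\xi_i(t_0)-\bar\xi_i(t_0),E(t_0)\big)\to0.\tag{4.6}$$

Close $\eta$ by a segment with velocity in $\Phi(t_0)$. This takes time at most $3R/r(t_0)$. On the segment put $\eta'=\omega=0$. Then (4.4) gives

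$$\limsup_i\operatorname{dist}\big(\bar w_i(t_0),M(t_0,\bar\xi_i(t_0))\big)\le\frac{C_2}{r(t_0)T},$$

where $C_2$ depends only on $k,c,R$. These distances are at most $(c+k)R$. By Fatou's lemma,

$$\limsup_i\int_0^1\operatorname{dist}(\bar w_i,M(t,\bar\xi_i))\,dt\le\varepsilon(T),\qquad\text{where }\varepsilon(T)\to0\text{ as }T\to\infty.\tag{4.7}$$

*Step 4: removing the oscillations.* Apply Lemma 3.4 with $\Gamma=K+\bar w_i$, $\zeta_0=\bar\xi_i$ and boundary values $\gamma\xi_i$. We get $p_i\in\mathcal P$, with $|p_i|\le1$ and $|\dot p_i|\le1$, such that the corresponding infimum satisfies

$$D_i\le\int_0^1\langle p_i,\dot\xi_i-w_i\rangle\,dt+\int_0^1\langle p_i,w_i-\bar w_i\rangle\,dt+\int_0^1\langle\dot p_i,\xi_i-\bar\xi_i\rangle\,dt.$$

The first term is at most $o(1)$ by (4.5). The second is $O(Th_i)$. By (4.6), the third equals $\int\langle P\dot p_i,\xi_i-\bar\xi_i\rangle\,dt+o(1)$. Since $\xi_i-\bar\xi_i\to0$ weakly\*, it is enough to show that $P\dot p_i$ converges in $L^1$ along a subsequence.

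We may assume that $p_i$ converges uniformly. As $E\subset K$, we have $Pp_i=0$ almost everywhere. Let $t$ be a point where $P$ is approximately continuous and every $p_i$ is differentiable. If a finite linear combination $q$ of the $p_i$ vanishes at $t$, then

$$P(t)\dot q(t)=\operatorname*{ap\,lim}_{s\to t}\frac{P(s)q(s)}{s-t}=0.$$

So $P(t)\dot p_i(t)$ is the image of $p_i(t)$ under a linear map that does not depend on $i$. It therefore converges, and dominated convergence gives convergence in $L^1$.

Thus $D_i\to0$. By (4.7), there are arcs $\zeta_i$ with $\gamma\zeta_i=\gamma\xi_i$ and

$$\limsup_i\int_0^1\operatorname{dist}(\dot\zeta_i,M(t,\zeta_i))\,dt\le\varepsilon(T).$$

Apply Filippov's theorem and let $T\to\infty$. ∎

## 5. Two examples

**(5.1) Example: the tangent cones do not determine the variations.** For $x',v\in\mathbb R^2$ put

$$L_\epsilon(x',v)=|v|^2-\epsilon|x'|\,b\Big(\frac{x'}{|x'|},\frac v{\sqrt{|x'|}}\Big),\qquad b(e,u)=\frac{\det(e,u)}{1+|u|^2},$$

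with $L_\epsilon(0,v)=|v|^2$. For $|e|=1$, the functions $b$, $\nabla_eb$, $|u|\nabla_ub$ and $\nabla_u^2b$ are bounded. So $L_\epsilon$ is Lipschitz in $x'$, and it is strongly convex in $v$ for small $\epsilon\ge0$. For $x=(x',x_3)$ near $0$, define

$$F^\epsilon(x)=\{(v,s):|v|\le1,\ L_\epsilon(x',v)\le s\le2\},$$

and take $z=0$. We have

$$|L_\epsilon-L_0|\le\epsilon\min\{|x'|^{1/2}|v|,\ |x'|^{3/2}/|v|\}.$$

Near each point $(0,v_0)$, this is $o(|x'|+|v-v_0|)$. Hence the graphs of $F^\epsilon$ and $F^0$ have the same contingent, intermediate and asymptotic cones at every point above $z$.

Consider minimizing $x_3(1)$ subject to $x(0)=0$ and $x'(1)=0$. For $p=(0,0,-1)$, the vector $(0,p)$ is a Fréchet normal to the graph of $F^\epsilon$ at the origin. So $z$ satisfies the adjoint inclusion of [12], the Euler–Lagrange inclusion and the Weierstrass condition, all with $\lambda=1$. For $\epsilon=0$ the coordinate $x_3$ never decreases, and $z$ is optimal.

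Now let $\epsilon>0$ be small. Put $u=\epsilon/4$ and

$$\sigma=\frac{\epsilon u}{1+u^2}-u^2>0.$$

On an interval $I$, let $\eta_i'$ move radially from $0$ to the unit circle at speed $h_i^{-1/2}$. Let it then turn counterclockwise at speed $uh_i^{-1/2}$, and return radially at the end of $I$. On the circular part,

$$h_i^{-1}L_\epsilon(h_i\eta_i',h_i\dot\eta_i')=-\sigma.$$

On the radial parts this quantity equals $1$, and they last only $2\sqrt{h_i}$. The corrector $(\eta_i',0)$ tends weakly\* to $0$. Its cost at $\xi=0$, $w=(0,0,-\sigma)$ is therefore at most $\delta|I|$.

Thus $(0,0,-\sigma)\in G(t,0)$ for every tangent inclusion. Since $G$ does not depend on $\xi_3$, Theorem 2.1 gives variations that decrease $x_3$. The map $F^0$ has no such variation. So some hypothesis such as (D) is needed in Theorem 4.1(b).

Moreover $K(t)=\mathbb R^2\times\mathbb R_+$. Condition (2.5) with $A=G$ forces $p=0$, and (2.6) then forces $\lambda=0$. Theorem 2.3 shows that $z$ is not a local solution.

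**(5.2) Example: an explicit loop average.** Let $a>1$. Near $z=0$ in $\mathbb R^2\times\mathbb R\times\mathbb R$, consider

$$\dot x'=u,\qquad\dot x_3=0,\qquad\dot x_4=a\sqrt{|x'|^2+x_3^2}-\det(x',u),\qquad|u|\le1.$$

Hypothesis (D) holds by the remark in Section 4. Among the solutions of the classical inclusion (0.3), the least value of $\xi_4(1)-\xi_4(0)$ for a given $\xi_3$ is $a|\xi_3|$. Along a loop, however,

$$\omega_4\ge a\sqrt{|\eta'|^2+\xi_3^2}-|\eta'|\ge\sqrt{a^2-1}\,|\xi_3|.$$

Equality holds on the circle of radius $|\xi_3|/\sqrt{a^2-1}$ about the origin, run counterclockwise at unit speed. By Theorem 4.1, the true infimum over all variations is $\sqrt{a^2-1}\,|\xi_3|$.

Consequently, for the cost $x_4(1)-x_4(0)-\mu x_3(0)$, the trajectory $z$ satisfies (2.2)(i) if and only if $|\mu|\le\sqrt{a^2-1}$. The classical variational inclusion gives only the weaker condition $|\mu|\le a$.
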